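# Pretraining Provably Yields In-Context Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers with hand-set weights can train deep networks in context. We prove that gradient-based pretraining produces in-context learners of deep networks by itself. We analyze a deep causal Softmax transformer that starts from random weights and is trained only to predict the next label. For *every* distribution over prompts of length $n$, end-to-end gradient flow brings its loss within $O(B\sqrt{\log n/n})$ of the best function of norm $B$ in the ReLU kernel space, where that function is chosen *separately for each prompt*. This rate is optimal up to the logarithm. With a layer-by-layer warm-up, the model size and the flow time are polynomial. For a weight-tied model, SGD with truncated backpropagation gives a corresponding squared-error guarantee using polynomially many prompts and operations. As a result, one pretrained transformer competes with all $N$-layer networks once the prompts are long enough. Polynomial prompt length suffices in the tangent-kernel regime. It also suffices for stable deep ReLU networks whose units appear as labels in an unknown order, a class on which kernel regression fails.

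## 1 Introduction

We ask whether pretraining teaches a transformer to learn deep networks from its prompt. Wu et al. (2024) built a $(2N+4)L$-layer transformer whose forward pass runs $L$ gradient steps on an $N$-layer network. Their experiments show that a pretrained transformer predicts about as well as an $N$-layer network fitted to the prompt. As they note, the trained transformer differs from the constructed one, so the construction does not explain the experiments. This gap is common in the theory of in-context learning (ICL).

> **Question 1.** Does gradient-based pretraining from random initialization produce a transformer that predicts as well as a deep network fitted to each prompt?

Existing training guarantees for ICL mostly treat one attention layer, or looped linear attention, on a specific task distribution. Results for deep Softmax transformers use infinite-size limits and further conditions (Appendix A.1). A general answer faces two obstacles.

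- **(C1)** The dynamics of a deep transformer have no closed form, and the trained layers need not implement any known algorithm.
- **(C2)** The gradient averages over prompts, whereas the benchmark picks a new function for each prompt. Errors on different prompts may cancel in the average.

We overcome both without identifying the learned algorithm. Causal attention can correlate the current prediction error with earlier errors *in the same prompt*. Summed over positions, these correlations telescope into a squared norm, which cannot cancel across prompts. Hence any model that fails to learn from its prompt has a large gradient at a random attention layer placed on top of it.

**Contributions.**

- **End-to-End Pretraining.** For every prompt distribution, gradient flow with full backpropagation produces an in-context learner with a nearly optimal rate (Theorem 1). Polynomial depth suffices when the layers start training one after another. Exponential depth suffices with no schedule at all.
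- **Polynomial-Time Pretraining.** For a weight-tied transformer, SGD with truncated backpropagation produces an in-context learner in polynomial time (Theorem 2).
- **In-Context Deep Learning.** The pretrained model competes with the best $N$-layer network for each prompt, and hence with the output of any procedure that trains such a network (Theorem 3). It also learns deep ReLU networks with observed units, beyond the reach of kernel regression (Theorem 4).

To our knowledge, these are the first guarantees that training a polynomial-size deep Softmax transformer yields ICL of nonlinear functions for arbitrary prompt distributions.

**Organization.** Section 2 defines prompts, losses and the benchmark. Sections 3 and 4 give the two training theorems, and Section 5 applies them to deep networks. Related work, limitations and all proofs are in the appendix.

**Notations.** We write $\sigma$ for ReLU and $C$ for a sufficiently large absolute constant. Vector norms are Euclidean, and parameters carry the Frobenius norm. For sequences of $n$ vectors, let $\langle a,b\rangle_n:=\frac1n\sum_{t=1}^n\langle a_t,b_t\rangle$. We set
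$$\lambda_n:=\frac{1+\log n}{n},\qquad \omega_t:=\frac1{2t-1},\qquad\text{so that}\qquad \frac1n\sum_{t=1}^n\omega_t\le\lambda_n .$$

## 2 Preliminaries: In-Context Learning and Pretraining

**(i) Prompts.** Inputs lie in $\mathcal X:=\{x\in\mathbb R^d:\|x\|=1,\ x[d]=1/2\}$. Any bounded input takes this form after rescaling and appending two coordinates. Labels lie in a set $\mathcal Y\subset\mathbb R^m$. A prompt is a sequence $(x_t,y_t)_{t\le n}$ drawn from a distribution $\mathbb P$. We assume nothing about $\mathbb P$, so the examples may be dependent and the labels noisy. A model predicts $y_t$ from $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$.

**(ii) Losses.** A model outputs logits $z\in\mathbb R^m$ and predicts $u=\nabla\Phi(z)$, where $\Phi$ is convex and $C^3$. Let $\mathcal Y$ be the closure of the range of $\nabla\Phi$, and let $\Phi^*$ be the convex conjugate. We use the matching loss
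$$\ell(z,y):=\Phi(z)-\langle y,z\rangle+\Phi^*(y)\ge0,\qquad \nabla_z\ell=-r,\qquad r:=y-u .$$
We assume that for some $c_\Phi\ge1$, all $z$ and all $y\in\mathcal Y$,
$$\|\nabla\Phi(z)\|\le1,\qquad \nabla^2\Phi(z)\preceq I,\qquad \|\nabla^2\Phi(z)z\|\le c_\Phi,\qquad \ell(0,y)\le c_\Phi .$$
In particular $\|r\|\le2$. Three examples are verified in Appendix B.

- *Cross-entropy:* $\Phi=\log\sum_k e^{z[k]}$ with $m\ge2$. Here $\mathcal Y$ is the simplex and $c_\Phi=2\log m$.
- *Regression:* $\Phi=\sqrt{1+\|z\|^2}$. Here $\mathcal Y$ is the unit ball and $c_\Phi=1$.
- *Logistic:* $\Phi=\frac1m\sum_k\log(1+e^{\sqrt m z[k]})$. Here $\mathcal Y=[0,m^{-1/2}]^m$ and $c_\Phi=1$.

**(iii) Benchmark.** For a function class $\mathcal F$, define
$$R^\star(\mathcal F):=\mathbb E\Big[\inf_{f\in\mathcal F}\frac1n\sum_{t=1}^n\ell(f(x_t),y_t)\Big].$$
The infimum is inside the expectation, so $f$ is fitted to each prompt with all its labels in view.

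Our basic class comes from the ReLU kernel $\kappa(\langle x,x'\rangle)$ of Cho and Saul (2009), where
$$\kappa(\rho):=\tfrac1\pi\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big).$$
Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathcal X$. For $\mathbb R^m$-valued $f$, the norm $\|f\|_{\mathcal H}^2$ sums over coordinates. Let $\mathcal H_B$ be the ball of radius $B$.

## 3 End-to-End Pretraining of $L$-Layer Softmax Transformers

Section 3.1 defines the model and its training. Section 3.2 introduces the quantity that the gradient controls. Section 3.3 gives the main theorem.

### 3.1 Problem Setup: Pretraining from Random Initialization

**Definition 1 ($L$-Layer Transformer).** Let $\mathrm{emb}(x):=\sqrt{2/w}\,\sigma(W_ex)$, where $W_e\in\mathbb R^{w\times d}$ is a fixed matrix of independent standard Gaussians. Given current predictions $u=(u_t)_{t\le n}$, put $\phi_t:=[\mathrm{emb}(x_t);u_t]$. Each example supplies a query token and a labeled token in $\mathbb R^D$, with $D:=2w+3m$:
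$$h_{2t-1}:=[\phi_t;0;0],\qquad h_{2t}:=[0;\phi_t;y_t].$$
A layer has $M$ causal heads with weights $Q_j,K_j,V_j\in\mathbb R^{p\times D}$ and outputs
$$a_{j,t}(u):=\sum_{i\le2t-1}\mathrm{Softmax}_i\Big(\tfrac1p\langle Q_jh_{2t-1},K_jh_i\rangle\Big)V_jh_i,\qquad a_t:=[a_{1,t};\dots;a_{M,t}].$$
It also has an output matrix $O=[O_1,\dots,O_M]\in\mathbb R^{m\times Mp}$ and a skip gain $g\in\mathbb R$. Starting from $z^0=0$, layer $l$ uses its own parameters $\theta_l=(g,O,\{Q_j,K_j,V_j\}_j)$ to compute
$$z_t^l:=e^{g}z_t^{l-1}+O\,a_t(u^{l-1}),\qquad\text{where } u_t^l:=\nabla\Phi(z_t^l).$$

By induction, $z_t^l$ depends only on $x_{\le t}$ and $y_{<t}$.

**Initialization.** We set $O=0$ and $g=0$. The entries of all $Q_j$, $K_j$ and $\sqrt p\,V_j$ are independent uniform signs. For a failure probability $\delta\in(0,1/3)$, we take
$$w\ge Cn^2\big(d(1+\log n)+\log(1/\delta)\big),\qquad p\ge Cn^2D^5/\delta,\qquad M\ge6pD^2. \tag{3.1}$$

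**Problem 1 (Pretraining for ICL).** Let $R(\theta):=\mathbb E\,\frac1n\sum_t\ell(z_t^L,y_t)$. Train all layers by
$$\dot\theta_l(\tau)=-\eta_l(\tau)\nabla_{\theta_l}R(\theta(\tau)),\qquad\eta_l(\tau)\in\{0,1\}.\tag{3.2}$$
The problem is to show that $R(\theta(\tau))$ falls to nearly $R^\star(\mathcal F)$ or below, for a rich class $\mathcal F$.

Only the last layer's output is supervised, and (3.2) uses the exact gradient.

### 3.2 In-Context Calibration

**Definition 2 (In-Context Calibration Error).** For one prompt and predictions $u$ with residuals $r_t=y_t-u_t$, let
$$\mathrm{Cal}(u)^2:=\frac1{n^2}\sum_{s,t\le n}\langle r_s,r_t\rangle\big(\kappa(\langle x_s,x_t\rangle)+\langle u_s,u_t\rangle\big).$$

Cauchy–Schwarz in the feature space of this kernel gives, for all $f\in\mathcal H$ and $A\in\mathbb R^{m\times m}$,
$$|\langle r,f(x)+Au\rangle_n|\le\big(\|f\|_{\mathcal H}^2+\|A\|_F^2\big)^{1/2}\,\mathrm{Cal}(u).\tag{3.3}$$
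This holds prompt by prompt, so $f$ and $A$ may depend on the prompt.

### 3.3 Gradient Flow Produces In-Context Learners

**Overview of the Proof Strategy.** We test the gradient against the update
$$\psi_t(u):=\omega_t\sum_{s<t}\langle\phi_t,\phi_s\rangle\,r_s .$$

- **Step 1.** A random attention layer produces $\psi$ for a suitable output matrix (Lemma 1).
- **Step 2.** The update $\psi$ is a descent direction unless $\mathrm{Cal}$ is small (Lemma 2). Therefore the gradient bounds $\mathrm{Cal}$ (Lemma 3).
- **Step 3.** The loss is nonnegative, so the gradient cannot stay large (Theorem 1).

Lemmas 1–3 are stated on the event
$$\sup_{x,x'\in\mathcal X}\big|\langle\mathrm{emb}(x),\mathrm{emb}(x')\rangle-\kappa(\langle x,x'\rangle)\big|\le1/n ,\tag{3.4}$$
which has probability at least $1-\delta$ (Lemma 4). On it, $\|\phi_t\|^2\le3$ and $\|h_i\|\le2$.

**Step 1.** We call a layer *rich* if its initial weights satisfy the conclusion of the next lemma.

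**Lemma 1 (Random Attention Produces $\psi$).** With probability at least $1-\delta$ over the initialization of a layer, there is a matrix $O^\star$ with $\|O^\star\|_F^2\le6pD^2/M\le1$ such that
$$\|O^\star a_t(u)-\psi_t(u)\|\le4\omega_t$$
for every prompt, every $u\in\mathcal Y^n$ and every $t$.

*Proof.* See Appendix C.1.

**Step 2.** The next inequality is deterministic, and it resolves (C2).

**Lemma 2 (Descent on Every Prompt).** Fix a prompt and $u\in\mathcal Y^n$. If $\|\Delta_t-\psi_t(u)\|\le5\omega_t$ for all $t$, then
$$\langle r,\Delta\rangle_n-\tfrac16\langle\Delta,\Delta\rangle_n\ \ge\ \tfrac14\mathrm{Cal}(u)^2-26\lambda_n .$$

*Proof Sketch.* Let $S_t=\sum_{s\le t}r_s\phi_s^\top$. Up to a diagonal term, $2\langle r_t,\psi_t\rangle$ is $\omega_t$ times the increment of $\|S_t\|_F^2$. We then sum by parts. See Appendix C.2.

Since $u$ is arbitrary, we need no information about the layers that computed it. This resolves (C1).

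**Lemma 3 (The Gradient Bounds Calibration).** There is $\gamma\in(0,1]$, with $1/\gamma$ polynomial in $n,D,p,M,c_\Phi$, such that the following holds. Suppose layer $l$ is rich and $\sum_{i\ge l}\|\theta_i-\theta_i(0)\|\le\gamma$. Then for arbitrary $\theta_1,\dots,\theta_{l-1}$, with $r=y-u^L$,
$$\mathbb E\,\mathrm{Cal}(u^L)^2\le104\lambda_n+4\|\nabla_{\theta_l}R\|,\qquad |\mathbb E\langle r,z^L\rangle_n|\le\frac1n+\|\nabla_{\theta_l}R\| .$$

*Proof.* See Appendix C.3.

**Step 3.** Let $L_0:=\lceil2c_\Phi^2n^2/\gamma^2\rceil$. For the smallest widths allowed by (3.1), $L_0$ is polynomial in $n,d,m,c_\Phi$ and $1/\delta$.

**Theorem 1 (Pretraining Yields In-Context Learning).** Run (3.2) in either of the following ways.

- **(a) Warm-up.** $L\ge L_0$, and layer $l$ trains from time $l-1$ onward: $\eta_l(\tau)=\mathbf 1\{\tau\ge l-1\}$.
- **(b) No schedule.** $L\ge e^{L_0}$ and $\eta_l\equiv1$.

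With probability at least $1-3\delta$ over the initialization, the following holds for every prompt distribution $\mathbb P$. There is a time $\tau^\star\le L$ at which $\mathbb E\,\mathrm{Cal}(u^L)^2\le108\lambda_n$. Moreover, for all $\tau\ge\tau^\star$ and all $B>0$,
$$R(\theta(\tau))\ \le\ R^\star(\mathcal H_B)+11B\sqrt{\frac{1+\log n}{n}}+\frac2n .$$

*Proof Sketch.* Each layer has a time window in which it and all later layers are near their initialization. These windows are long in total, so in one of them the layer's gradient becomes small. Lemma 3 and convexity give the bound at that time, and the loss never increases afterward. See Appendix C.4.

**Remark 1 (Optimality).** For $d>n$ and $B\le\sqrt n$, there is a prompt distribution on which every predictor has regression loss at least $R^\star(\mathcal H_B)+B/(4\sqrt n)$. See Appendix C.4.

**Remark 2 (Arbitrary Backbones).** The proof uses nothing about $z^0$ except a bound on the initial loss. Thus $z^0$ may be the output of any smooth causal network, including one with MLP and normalization layers, trained jointly with the $L$ layers. One only replaces $c_\Phi$ by $\max\{c_\Phi,R(\theta(0))\}$.

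## 4 Polynomial-Time Pretraining with SGD

Theorem 1 is a continuous-time result. We now give a version with bounded sample size and running time. All $L$ layers share one parameter $\theta=(O,\{Q_j,K_j,V_j\}_j)$, and $g=0$. At step $i=0,\dots,T-1$, we draw a fresh prompt and compute $z^0,\dots,z^L$ with $\theta^{(i)}$. Holding these states fixed, we define
$$\tilde R_i(\theta):=\frac1L\sum_{l=0}^{L-1}\frac1n\sum_{t=1}^n\ell\big(z_t^l+O\,a_t(u^l),\,y_t\big),\qquad\theta^{(i+1)}:=\theta^{(i)}-\eta\nabla\tilde R_i(\theta^{(i)}).$$
So every layer's output is supervised by the labels, and gradients pass through one layer. Let $\Lambda_1=\mathrm{poly}(D,p)$ be the constant of Lemma 5.

**Theorem 2 (SGD Yields In-Context Learning).** Assume (3.1), $T\ge n^2\Lambda_1^2pD^2$, $M\ge4T^2$ and $\eta=1/(n\Lambda_1^2M)$. With probability at least $1-2\delta$ over the initialization, for every $\mathbb P$ and every $L\ge1$,
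$$\mathbb E\,\mathrm{Cal}(u)^2\le140\lambda_n+\frac{12c_\Phi}{L}.$$
Here $u$ is the prediction on a fresh prompt at a uniformly random checkpoint $i<T$ and depth $l<L$. The expectation includes the training prompts.

*Proof Sketch.* SGD on $O$ has low regret against $O^\star/3$, even though the states depend on the weights. By Lemma 2, the trained layer therefore lowers the loss by about $\mathrm{Cal}^2/12$ on average. The $L$ layers together can lower it by at most $c_\Phi$. See Appendix C.5.

The two terms separate the roles of context length and depth. Depth $L\ge c_\Phi n$ suffices to reach the statistical rate.

## 5 In-Context Deep Learning with Pretrained Transformers

In this section, $u$ is the predictor of Theorem 1 at time $\tau^\star$, or the predictor of Theorem 2 with $L\ge c_\Phi n$. In both cases
$$\mathbb E\,\mathrm{Cal}(u)\le13\sqrt{\lambda_n}.\tag{5.1}$$
Write $\mathrm{MSE}(u):=\frac1n\sum_t\|y_t-u_t\|^2$, and define $\mathrm{MSE}(f)$ with $f(x_t)$ in place of $u_t$.

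**Theorem 3 (ICL Matches Direct Training).** Let $\epsilon\in(0,1]$, and let $\mathcal F$ and $B$ be one of the following.

1. $\mathcal F$ consists of all networks $\sigma(W_N\cdots\sigma(W_1x))$ with at most $k$ units per layer and weight rows of norm at most $B_v$, where $B_v\ge1$. Here $B=\exp(CkG^2/\epsilon^2)$ with $G=(\sqrt kB_v)^N$.
2. $\mathcal F$ is the ball of radius $G\ge1$ for the neural tangent kernel of the $N$-layer ReLU network, normalized to have unit diagonal. Here $B=CN^3G^7/\epsilon^6$.

Then
$$\mathbb E\,\mathrm{MSE}(u)\le\mathbb E\inf_{f\in\mathcal F}\mathrm{MSE}(f)+5\epsilon+26\sqrt{(B^2+m)\lambda_n}.$$
In the setting of Theorem 1, we also have $R(\theta(\tau))\le R^\star(\mathcal F)+2\epsilon+11B\sqrt{\lambda_n}+2/n$ for all $\tau\ge\tau^\star$.

*Proof.* See Appendix C.6.

The bounds do not involve $d$. They hold for all depths $N$ and widths $k$ at once, for the same trained transformer.

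Theorem 3 compares networks with kernel functions. The matrix $A$ in (3.3) gives more, because it lets the model's predictions of some labels serve as features for others.

**Theorem 4 (Deep ReLU Networks with Observed Units).** Use the logistic loss and let $B_W\ge1$. Suppose each prompt is labeled by its own network
$$y^{(1)}=\sigma(U_1x),\qquad y^{(j)}=\sigma\big(W_jy^{(j-1)}+U_jx\big)\quad(2\le j\le N),$$
where $\|W_j\|_{\rm op}\le B_W$ and every row of every $U_j$ has norm at most $B_W$. The label $y_t\in\mathcal Y$ lists the values of all $m$ units at $x_t$, in an unknown order that may change between prompts. Then
$$\mathbb E\,\mathrm{MSE}(u)\le52\,N B_W^{2N}\sqrt{m\lambda_n}.$$

*Proof.* See Appendix C.7.

The model sees no unit of the current example, and it is told neither the wiring nor which unit belongs to which layer. The required prompt length is polynomial at any depth if $B_W\le1+1/N$, and at logarithmic depth if $B_W$ is constant.

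Call a method a *linear smoother* if it predicts each label coordinate by an affine function of that coordinate's past values, with coefficients depending only on the inputs. Examples are kernel ridge regression with any kernel, Nadaraya–Watson averaging, and any number of preconditioned gradient steps on kernel least squares.

**Corollary 4.1 (Beyond Kernel Regression).** For each power of two $k$, there is a prompt distribution with $d=k+2$, $m<4k$ and $n=\mathrm{poly}(k)$ with the following property. The pretrained transformer has $\mathbb E\,\mathrm{MSE}\le1/(100m)$, while every linear smoother has $\mathbb E\,\mathrm{MSE}\ge(1-n2^{-k})/(4m)$.

*Proof.* See Appendix C.7.

## 6 Conclusion

Training a deep Softmax transformer on next-label prediction makes it an in-context learner for every prompt distribution. The reason is that the gradient at a random causal attention layer detects miscalibration within individual prompts. For the architecture studied here, this proves that ICL matches direct training of deep networks on sufficiently long prompts. Two problems remain open. One is to reach polynomial depth without a schedule. The other is to match feature-learning gradient descent with polynomial prompt length when the hidden units are not observed.

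---

# Supplementary Material

## A Related Work and Limitations

### A.1 Related Work

**In-Context Gradient Descent.** Von Oswald et al. (2023), Bai et al. (2023) and Wu et al. (2024) construct transformers that run gradient descent on linear models, two-layer networks and $N$-layer networks. Cheng et al. (2024) and Sander and Peyré (2024) give kernel versions, and our test direction $\psi$ is a kernel step of this kind. We use it only to bound the gradient.

**Training Dynamics.** The closest results differ from ours in three respects.

- **Depth and data.** Zhang et al. (2024), Kim and Suzuki (2024) and Oko et al. (2024) analyze models with one attention layer. Gatmiry et al. (2024), Wu et al. (2026) and Yang et al. (2026) analyze looped linear attention on specific tasks. Zhang and Cao (2026) train one layer against a gradient-descent teacher. We treat deep Softmax models, arbitrary prompt distributions and supervision by labels alone.
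- **Finite size.** Gao et al. (2024) prove global convergence through a mean-field limit, under assumptions that include universal approximation. Barboni et al. (2026) prove convergence for infinitely deep and wide transformers when the initial loss is small. Theorems 1(a) and 2 have polynomial size and need neither condition. They bound the loss by a per-prompt benchmark and do not claim a global minimum.
- **Regret.** Mohri et al. (2026) show how to modify a next-token model so that it has low adversarial regret. Park and Ozdaglar (2026) train one attention layer on a regret loss. We derive in-distribution regret bounds from gradient training on the ordinary prediction loss.

**Ideas We Borrow.** The telescoping identity behind Lemma 2, and the passage from calibration to regret, come from defensive forecasting (Vovk et al., 2005; Perdomo and Recht, 2025). Błasiok et al. (2023) show that loss minimization yields multicalibration over the data distribution. Our new point is that causal attention turns a small gradient into calibration *within each prompt*.

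Viewing residual layers as boosting steps follows Huang et al. (2018) and Nitanda and Suzuki (2018). Random attention features were studied by Fu et al. (2023). The training rule of Section 4 resembles recycling (Jumper et al., 2021), and its analysis follows the no-regret reduction of Ross et al. (2011). Approximating networks in a kernel space follows Zhang et al. (2016). Theorem 4 is inspired by the label hierarchies of Daniely (2026), who studies direct training. Its proof adapts monotonicity arguments of Kakade et al. (2011) and Winston and Kolter (2020).

### A.2 Limitations

- The flow time in Theorem 1 is not a running time. Theorem 2 bounds the running time, but it ties the weights and truncates the gradient, and its query, key and value matrices move little.
- The embedding is frozen, the prompt is injected at every layer, and the two tokens of an example share one stream of logits. The attention weights are unconstrained.
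- The polynomials have high degree. The prompt length needed in Theorem 3(1) is doubly exponential in $N$.
- The guarantees average over positions and over the pretraining distribution. We do not show that the trained model runs gradient descent internally.

## B Supplementary Theoretical Backgrounds

**The three losses.** In each case $\|\nabla\Phi\|\le1$ and $\nabla^2\Phi\preceq I$ are immediate.

- For cross-entropy, let $H$ denote entropy. Coordinate $k$ of $\nabla^2\Phi(z)z$ is $u[k](\log u[k]+H(u))$, so its norm is at most $2\log m$. Also $\ell(0,y)=\log m-H(y)$.
- For regression, $\nabla^2\Phi(z)z=z/\Phi(z)^3$ and $\ell(0,y)=1-\sqrt{1-\|y\|^2}$.
- For the logistic loss, use $|a\cdot\mathrm{sigmoid}'(a)|\le1$ and $\ell(0,y)\le\log2$.

**Lemma 4 (Embedding).** Under (3.1), the event (3.4) has probability at least $1-\delta$.

*Proof.* For fixed unit vectors $x,x'$, the inner product in (3.4) is an average of $w$ independent variables with mean $\kappa(\langle x,x'\rangle)$ and subexponential norm $O(1)$. By Bernstein's inequality, it deviates by more than $1/(2n)$ with probability at most $2e^{-cw/n^2}$, for an absolute $c>0$. Take a union bound over pairs from a $1/(80n)$-net of the sphere of size at most $(161n)^d$.

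With probability at least $1-e^{-w/2}$, we have $\|W_e\|_{\rm op}\le3\sqrt w$. The empirical kernel is then $18$-Lipschitz in each argument, and $\kappa$ is $1$-Lipschitz. Leaving the net costs at most $38/(80n)\le1/(2n)$. ∎

**Lemma 5 (Regularity of a Head).** There is $\Lambda_1=\mathrm{poly}(D,p)\ge1$ with the following property. Suppose (3.4) holds, $\max_s\|u_s\|\le1$, and $(Q_j,K_j,V_j)$ is within distance $1$ of its initial value. Then $\Lambda_1$ bounds the norm of $a_{j,t}$, of its derivative in $(Q_j,K_j,V_j)$, and of its derivative in $u$ for the norm $\max_s\|u_s\|$.

*Proof.* Tokens have norm at most $2$ and are affine in $u$. The three matrices have norm at most $\sqrt{pD}+1$. Scores and values are multilinear in these quantities, so they and their derivatives are polynomially bounded. Softmax outputs a probability vector, and its Jacobian has norm at most $2$ from $\ell_\infty$ to $\ell_1$. The chain rule gives the claim. ∎

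**Lemma 6 (Polynomials in $\mathcal H$).** We have $\|\langle v,\cdot\rangle\|_{\mathcal H}^2\le2\|v\|^2$. If $f(x)=\sum_{i\le q}\langle T_i,x^{\otimes i}\rangle$, then
$$\|f\|_{\mathcal H}\le4(q+1)^{3/2}\Big(\sum_i\|T_i\|^2\Big)^{1/2}.$$

*Proof.* Write $\kappa(\rho)=\sum_i\kappa_i\rho^i$, so that $(\sqrt{\kappa_i}\,x^{\otimes i})_i$ is a feature map. We have $\kappa_0=1/\pi$ and $\kappa_1=1/2$, which gives the first claim.

Since $\kappa''=1/(\pi\sqrt{1-\rho^2})$ and $\binom{2j}j4^{-j}\ge1/(2j+1)$, we get $\kappa_i\ge1/(\pi i^3)$ for even $i\ge2$. Multiply each odd-degree term of $f$ by $2x[d]=1$. All degrees are then even and at most $q+1$, and the total squared coefficient norm grows by a factor of at most $5$. Finally, $5\pi\le16$. ∎

## C Proofs of Main Text

### C.1 Proof of Lemma 1

**A target covariance.** Write a token in its three blocks as $h=[h^{(1)};h^{(2)};h^{(3)}]$. Define $A_\star$ by
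$$h^\top A_\star\tilde h=\langle h^{(1)},\tilde h^{(2)}-\tilde h^{(1)}\rangle .$$
Let $V_\star h$ be $h^{(3)}$ minus the last $m$ coordinates of $h^{(2)}$. Then $\|A_\star\|_F^2\le D$ and $\|V_\star\|_F^2=2m$.

For the query $h_{2t-1}$, token $2s$ has score $\langle\phi_t,\phi_s\rangle$ and value $r_s$. Token $2s-1$ has score $-\langle\phi_t,\phi_s\rangle$ and value $0$. The scores of the visible tokens therefore sum to $-\|\phi_t\|^2$. With $i$ uniform on $\{1,\dots,2t-1\}$,
$$\mathrm{Cov}_i\big(V_\star h_i,\ h_{2t-1}^\top A_\star h_i\big)=\psi_t+\omega_t^2\|\phi_t\|^2\sum_{s<t}r_s .\tag{C.1}$$
The last term has norm at most $6(t-1)\omega_t^2\le3\omega_t$.

**Combining the heads.** Let $\mathcal J$ be the set of heads with $\|V_j^\top V_j-I\|_{\rm op}\le1/2$. We have $\mathbb E\|V_j^\top V_j-I\|_F^2\le D^2/p$. Applying Markov's inequality twice gives $|\mathcal J|\ge M/2$, except with probability $8D^2/p\le\delta/3$. Condition on such $V_j$.

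Put $A_j:=Q_j^\top K_j/p$ and $\xi_j:=[1;\sqrt p\,\mathrm{vec}A_j]$. The coordinates of $\xi_j$ are orthonormal random variables with fourth moments at most $3$. Hence $\mathbb E\xi_j\xi_j^\top=I$ and $\mathbb E\|\xi_j\|^4\le12D^4$. The matrix $\Xi:=|\mathcal J|^{-1}\sum_{j\in\mathcal J}\xi_j\xi_j^\top$ thus satisfies $\mathbb E\|\Xi-I\|_F^2\le24D^4/M$. By Markov's inequality and (3.1), except with probability $2\delta/3$,
$$\Xi\succeq I/2\qquad\text{and}\qquad\sum_{j\in\mathcal J}\|\xi_j\|^4\le36D^4|\mathcal J|/\delta .$$

Let $b:=[0;\sqrt p\,\mathrm{vec}A_\star]$ and $\alpha_j:=\xi_j^\top\Xi^{-1}b/|\mathcal J|$ for $j\in\mathcal J$. Then $\sum_j\alpha_j\xi_j=b$ and $\sum_j\alpha_j^2=b^\top\Xi^{-1}b/|\mathcal J|$. So
$$\sum_j\alpha_j=0,\qquad\sum_j\alpha_jA_j=A_\star,\qquad\sum_j\alpha_j^2\le\frac{2pD}{|\mathcal J|}.\tag{C.2}$$
Set $O_j^\star:=\alpha_jV_\star V_j^+$ for $j\in\mathcal J$, where $V_j^+$ is the pseudoinverse, and $O_j^\star:=0$ otherwise. Since $\|V_j^+\|_{\rm op}^2\le2$ and $D\ge3m$, we get $\|O^\star\|_F^2\le16mpD/M\le6pD^2/M$.

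**Expanding Softmax.** Suppose $\|v_i\|\le2$ and $|\zeta_i|\le\bar\zeta$. Consider the map $\epsilon\mapsto\sum_i\mathrm{Softmax}_i(\epsilon\zeta)v_i$. Its first derivative at $0$ is $\mathrm{Cov}_i(v_i,\zeta_i)$. Its second derivative is $\mathbb E[(v-\mathbb Ev)(\zeta-\mathbb E\zeta)^2]$ under the Softmax weights, which has norm at most $4\bar\zeta^2$. So the first-order expansion at $\epsilon=1$ has error at most $2\bar\zeta^2$.

Apply this to head $j\in\mathcal J$, with $v_i=V_\star h_i$ and $\bar\zeta=4\|\xi_j\|/\sqrt p$, and use $V_j^+V_j=I$. By (C.2), the constant terms cancel in $O^\star a_t$, and the linear terms sum to (C.1). By Cauchy–Schwarz and (3.1), the remainders sum to at most
$$\frac{32}p\sum_j|\alpha_j|\,\|\xi_j\|^2\le192\sqrt{\frac{2D^5}{p\delta}}\le\frac1{2n}\le\omega_t .$$
The total error is at most $4\omega_t$. ∎

### C.2 Proof of Lemma 2

Let $S_t:=\sum_{s\le t}r_s\phi_s^\top$. Then $\psi_t=\omega_tS_{t-1}\phi_t$, so $\|\psi_t\|^2\le3\omega_t^2\|S_{t-1}\|_F^2$. Expanding $\|S_t\|_F^2$ gives
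$$2\langle r_t,\psi_t\rangle=\omega_t\big(\|S_t\|_F^2-\|S_{t-1}\|_F^2-\|r_t\|^2\|\phi_t\|^2\big).$$
Sum by parts, using $\omega_{t-1}-\omega_t\ge2\omega_t^2$, $\omega_n\ge1/(2n)$ and $\|r_t\|^2\|\phi_t\|^2\le12$. This yields
$$\sum_t\langle r_t,\psi_t\rangle\ge\frac{\|S_n\|_F^2}{4n}+\frac13\sum_t\|\psi_t\|^2-6\sum_t\omega_t .$$
The hypothesis gives $\langle r_t,\Delta_t\rangle\ge\langle r_t,\psi_t\rangle-10\omega_t$ and $\frac16\|\Delta_t\|^2\le\frac13\|\psi_t\|^2+\frac{25}3\omega_t$. Therefore
$$\langle r,\Delta\rangle_n-\tfrac16\langle\Delta,\Delta\rangle_n\ge\frac{\|S_n\|_F^2}{4n^2}-25\lambda_n .$$
Finally, (3.4) and $|\langle r_s,r_t\rangle|\le4$ give $\|S_n\|_F^2/n^2\ge\mathrm{Cal}(u)^2-4/n$, and $1/n\le\lambda_n$. ∎

### C.3 Proof of Lemma 3

Set $\Lambda:=\max\{c_\Phi,\sqrt M\Lambda_1\}$ and $\gamma:=1/(18\Lambda^2n)$. In this proof, sequences carry the norm $\max_t\|\cdot\|$, and $\nabla^2\Phi$ acts position by position. Let $\beta_i:=\|\theta_i-\theta_i(0)\|$, so that $\sum_{i\ge l}\beta_i\le\gamma$.

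**The last layers are close to the identity.** For $i\ge l$, write $z^i=e^{g_i}z^{i-1}+F_i$, and let $F_i'$ be the derivative of $F_i$ in $u^{i-1}$. The gain and the output matrix start at zero. By Lemma 5, we thus have $|g_i|\le\beta_i$ and $\|F_i\|,\|F_i'\|\le\Lambda\beta_i$.

The Jacobian of layer $i$ is
$$J_i=e^{g_i}I+F_i'\,\nabla^2\Phi(z^{i-1}),\qquad\|J_i-I\|\le3\Lambda\beta_i .$$
Every product $\Pi$ of consecutive such Jacobians satisfies $\|\Pi-I\|\le e^{3\Lambda\gamma}-1\le6\Lambda\gamma\le1$.

The derivative of $g\mapsto\nabla\Phi(e^gz)$ has norm at most $c_\Phi$. Hence $\|u^i-u^{i-1}\|\le2\Lambda\beta_i$, and so $\|u^L-u^{l-1}\|\le2\Lambda\gamma$.

**Moving the output matrix.** Perturb the output matrix of layer $l$ in the direction $O^\star$. The derivative of $z^L$ is
$$\Delta=J_L\cdots J_{l+1}\,O^\star a(u^{l-1};\theta_l).$$
By the bounds above and Lemma 5,
$$\|\Delta-O^\star a(u^L;\theta_l(0))\|\le6\Lambda^2\gamma+\Lambda(2\Lambda\gamma+\gamma)\le\frac1{2n}.$$
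Since layer $l$ is rich, $\|\Delta_t-\psi_t(u^L)\|\le5\omega_t$. The derivative of $R$ in this direction is $-\mathbb E\langle r,\Delta\rangle_n$, and $\|O^\star\|_F\le1$. Lemma 2 now gives the first claim:
$$\|\nabla_{\theta_l}R\|\ge\mathbb E\langle r,\Delta\rangle_n\ge\tfrac14\mathbb E\,\mathrm{Cal}(u^L)^2-26\lambda_n .$$

**Moving the gain.** Let $v^i:=\partial z^i/\partial g_l-z^i$. Then $v^l=-F_l$, and for $i>l$,
$$v^i=J_iv^{i-1}+F_i'\,\nabla^2\Phi(z^{i-1})z^{i-1}-F_i .$$
The last two terms have total norm at most $2\Lambda^2\beta_i$. Unrolling with $\|\Pi\|\le2$ gives $\|v^L\|\le4\Lambda^2\gamma\le1/(2n)$. Since $\partial R/\partial g_l=-\mathbb E\langle r,z^L+v^L\rangle_n$ and $\|r\|\le2$, the second claim follows. ∎

### C.4 Proofs of Theorem 1 and Remark 1

**Energy.** Prompts range over a compact set, so $R$ is $C^2$. Along (3.2), we have $\frac{d}{d\tau}R=-\|\dot\theta\|^2$ away from the switching times. Since $R\ge0$ and $R(\theta(0))\le c_\Phi$,
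$$\int\sum_l\eta_l\|\nabla_{\theta_l}R\|^2\,d\tau\le c_\Phi,\qquad\|\theta(\tau')-\theta(\tau)\|^2\le c_\Phi|\tau'-\tau| .\tag{C.3}$$
In particular, the flow exists for all time.

**Time windows.** Let $\tau_0:=\gamma^2/c_\Phi\le1$. Define
$$I_l:=[\,l-1,\ l-1+\tau_0\,]\ \text{ in case (a)},\qquad I_l:=\Big[0,\ \frac{\tau_0}{L-l+1}\Big]\ \text{ in case (b)}.$$
On $I_l$ we have $\eta_l=1$ and $\sum_{i\ge l}\|\theta_i-\theta_i(0)\|\le\gamma$. In case (a), the layers $i>l$ have not moved, and (C.3) bounds the movement of layer $l$. In case (b), use (C.3) and Cauchy–Schwarz over the last $L-l+1$ layers.

In both cases, $\sum_l|I_l|\ge\tau_0L_0\ge2c_\Phi n^2$. By Lemma 1 and Markov's inequality, the rich layers account for at least half of this sum, except with probability $2\delta$. Together with (3.4), this defines an event of probability at least $1-3\delta$ that does not depend on $\mathbb P$.

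**Conclusion.** On this event, (C.3) yields a rich layer $l$ and a time $\tau^\star\in I_l$ with $\|\nabla_{\theta_l}R\|\le1/n$. At that time, Lemma 3 gives
$$\mathbb E\,\mathrm{Cal}(u^L)^2\le108\lambda_n,\qquad|\mathbb E\langle r,z^L\rangle_n|\le2/n .$$
For each prompt and each $f\in\mathcal H_B$, convexity of $\ell$ and (3.3) give
$$\frac1n\sum_t\big(\ell(z_t^L,y_t)-\ell(f(x_t),y_t)\big)\le\langle r,f(x)-z^L\rangle_n\le B\,\mathrm{Cal}(u^L)-\langle r,z^L\rangle_n .$$
Take the supremum over $f$ and then the expectation. This proves the bound at $\tau^\star$. It persists because $R$ is nonincreasing. ∎

**Proof of Remark 1.** Take $m=1$ and $x_t=\frac{\sqrt3}2e_t+\frac12e_d$, where $e_t$ is the $t$-th basis vector. Let the $y_t$ be independent uniform signs. Any logit $z$ chosen without seeing $y_t$ has expected loss $\Phi(z)\ge1$.

Put $a:=B\sqrt{3/(8n)}\le1$. By Lemma 6, some linear $f\in\mathcal H_B$ has $f(x_t)=ay_t$ for all $t$. Its loss is $\sqrt{1+a^2}-a\le1-a/2$, and $a/2\ge B/(4\sqrt n)$. ∎

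### C.5 Proof of Theorem 2

Assume that (3.4) holds and that the shared layer is rich. This has probability at least $1-2\delta$. Fix any sequence of training prompts.

**The heads move little.** As long as head $j$ is within distance $1$ of its initial weights, Lemma 5 gives $\|\nabla_{O_j}\tilde R_i\|\le2\Lambda_1$, and so $\|O_j\|\le2\Lambda_1\eta T$. The gradient in $(Q_j,K_j,V_j)$ is at most $2\Lambda_1\|O_j\|$. By induction, these weights move by at most
$$(2\Lambda_1\eta T)^2=\frac{4T^2}{n^2\Lambda_1^2M^2}\le1 .$$
Since $\sum_j\|O_j^\star\|\le\sqrt M$ and $M\ge4T^2$, the vector $O^\star a_t(u)$ changes by at most $1/(2n)$. Thus $\Delta=O^\star a(u)$ satisfies the hypothesis of Lemma 2 at every step, for every $u$.

**Regret of the output matrix.** View $\tilde R_i$ as a convex function of $O$, with the heads at their current values. Expand $\|O^{(i+1)}-O^\star/3\|_F^2$, use convexity, and sum over $i$. This gives
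$$\frac1T\sum_i\big(\tilde R_i(O^{(i)})-\tilde R_i(O^\star/3)\big)\le\frac{\|O^\star\|_F^2}{18\eta T}+2\eta\Lambda_1^2M\le\frac3n .\tag{C.4}$$

**Telescoping over depth.** At step $i$, let $\bar\ell_i$ and $\bar c_i$ be the averages over $0\le l<L$ of $\frac1n\sum_t\ell(z_t^l,y_t)$ and of $\mathrm{Cal}(u^l)^2$. The value $\tilde R_i(O^{(i)})$ is the average loss of $z^1,\dots,z^L$. Hence
$$\tilde R_i(O^{(i)})\ge\bar\ell_i-c_\Phi/L .$$
Since $\nabla^2\Phi\preceq I$, we have $\ell(z+\Delta/3,y)\le\ell(z,y)-\frac13\big(\langle r,\Delta\rangle-\frac16\|\Delta\|^2\big)$. Lemma 2 then gives
$$\tilde R_i(O^\star/3)\le\bar\ell_i-\bar c_i/12+26\lambda_n/3 .$$
Substituting both bounds into (C.4) gives
$$\frac1T\sum_i\bar c_i\le104\lambda_n+\frac{36}n+\frac{12c_\Phi}L .$$
The prompt at step $i$ is independent of $\theta^{(i)}$, so taking expectations proves the theorem. ∎

### C.6 Proof of Theorem 3

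We claim that each $f\in\mathcal F$ has some $\tilde f\in\mathcal H_B$ with $\sup_x\|f(x)-\tilde f(x)\|\le\epsilon$.

Assume the claim for now. The bound on $R$ follows from Theorem 1, because $\ell$ is $2$-Lipschitz in $z$. For the squared error, (3.3) with $A=-I$ gives
$$\mathrm{MSE}(u)-\mathrm{MSE}(\tilde f)\le2\langle r,\tilde f(x)-u\rangle_n\le2\sqrt{B^2+m}\ \mathrm{Cal}(u).$$
If $\mathrm{MSE}(f)\le4$, then $\mathrm{MSE}(\tilde f)\le\mathrm{MSE}(f)+5\epsilon$. Otherwise, $\mathrm{MSE}(u)\le4<\mathrm{MSE}(f)$. Now take the infimum over $f$ and apply (5.1). It remains to prove the claim.

**Case 1.** Write $f(x)=\bar f(v)$ with $v=W_1x/B_v\in[-1,1]^k$, padding with zero units if needed. Since $\|W_j\|_{\rm op}\le\sqrt kB_v$, the map $\bar f$ is $(G/\sqrt k)$-Lipschitz. It vanishes at $0$, so it is bounded by $G$ on the cube.

Let $\nu:=\lceil G^2/\epsilon^2\rceil$. Independently for each $i$, let $Z[i]$ be the average of $\nu$ independent signs with mean $v[i]$. Define $\tilde f(x):=\mathbb E\bar f(Z)$. Then $\|\tilde f(x)-f(x)\|\le G/\sqrt\nu\le\epsilon$.

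This expectation is a sum over $2^{k\nu}$ sign patterns. Each term is a vector of norm at most $G$ times a product of $k\nu$ factors $(1\pm v[i])/2$. The absolute coefficients of such a product sum to at most $1$. Each monomial in $v$ is a product of linear forms in $x$ of norm at most $1$. Lemma 6 therefore gives
$$\|\tilde f\|_{\mathcal H}\le4(k\nu+1)^{3/2}\,G\,2^{k\nu}\le\exp(CkG^2/\epsilon^2).$$

**Case 2.** Put $\rho_0=\rho$ and $\rho_j=\kappa(\rho_{j-1})$. The normalized tangent kernel (Jacot et al., 2018) is
$$\Theta(\rho)=\frac1N\sum_{j=0}^{N-1}\rho_j\prod_{i=j}^{N-2}\kappa'(\rho_i)=\sum_ib_i\rho^i,\qquad b_i\ge0,\quad\sum_ib_i=1 .$$
On $[0,1]$ we have $\kappa(\rho)\ge\rho$, and $\kappa'(\rho)=1-\arccos(\rho)/\pi\ge1-\frac12\sqrt{1-\rho}$ is increasing. Hence $1-\Theta(\rho)\le N\sqrt{1-\rho}$. Evaluating at $\rho=1-1/q$ gives $\sum_{i>q}b_i\le2N/\sqrt q$.

Each coordinate of $f$ has the form $\sum_i\sqrt{b_i}\langle T_i,x^{\otimes i}\rangle$, and the squared norms of all these tensors sum to at most $G^2$. Truncating at degree $q=\lceil4N^2G^4/\epsilon^4\rceil$ changes $f$ by at most $\epsilon$. By Lemma 6, the truncation has norm at most $4G(q+1)^{3/2}\le CN^3G^7/\epsilon^6$. ∎

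### C.7 Proofs of Theorem 4 and Corollary 4.1

**Theorem 4.** Fix a prompt. Permuting the label coordinates changes neither $\mathrm{Cal}$ nor $\mathrm{MSE}$, so we order them by layer. The network then reads $y=\sigma(Ay+Ux)$, where $A$ has the blocks $W_j$ below its diagonal and $U$ stacks the $U_j$.

Let $\Omega\preceq I$ be the diagonal matrix with entries $\pi_j:=B_W^{-2(j-1)}(N-j+1)/N$ on layer $j$. For any $v$ with layer blocks $v_j$, we have $\langle v_j,W_jv_{j-1}\rangle\le\frac12\|v_j\|^2+\frac12B_W^2\|v_{j-1}\|^2$. With $\pi_{N+1}=0$, this gives
$$\langle\Omega v,(I-A)v\rangle\ge\frac12\sum_j(\pi_j-B_W^2\pi_{j+1})\|v_j\|^2\ge\mu\|v\|^2,\qquad\mu:=\frac1{2NB_W^{2N-2}} .$$

For scalars $y=\sigma(a)$ and $u\ge0$, we have $(y-u)(a-u)-(y-u)^2=u\,\sigma(-a)\ge0$. Logistic predictions are nonnegative, so this applies to every coordinate, with $a=Ay_t+Ux_t$. Since $a-u_t=Ar_t+Ux_t+(A-I)u_t$, we obtain
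$$\mu\|r_t\|^2\le\langle\Omega r_t,(I-A)r_t\rangle\le\big\langle r_t,\ \Omega Ux_t+\Omega(A-I)u_t\big\rangle .$$

By Lemma 6, the map $x\mapsto\Omega Ux$ has squared $\mathcal H$-norm at most $2mB_W^2$. Also $\|\Omega(A-I)\|_F^2\le\|A\|_F^2+m\le2mB_W^2$. Averaging over $t$ and applying (3.3) gives
$$\mathrm{MSE}(u)\le4NB_W^{2N}\sqrt m\ \mathrm{Cal}(u).$$
The theorem follows from (5.1). ∎

**Corollary 4.1.** For each prompt, draw a secret $S$ and inputs $b_1,\dots,b_n$ independently and uniformly from $\{0,1\}^k$. Let $x_t$ be $b_t/(2\sqrt k)$, padded so that it lies in $\mathcal X$. Set $m=4k-3$ and $c=m^{-1/2}$.

The first layer has the units $c\,S[i]\,b_t[i]$. A binary tree combines them by exclusive or. For $a,a'\in\{0,c\}$, this operation equals $\sigma\big(\sigma(a-a')+\sigma(a'-a)\big)$, which takes three units in two layers. The network has $m$ units, $N=2\log_2k+1$ and $B_W=2$. Theorem 4 gives $\mathbb E\,\mathrm{MSE}(u)\le1/(100m)$ for some $n=\mathrm{poly}(k)$.

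The root label is $\frac c2(1-\chi_{b_t}(S))$, where the characters $\chi_b(S)=(-1)^{\langle b,S\rangle}$ are orthonormal. Given the inputs, a linear smoother predicts this label by a linear combination of $\chi_0,\chi_{b_1},\dots,\chi_{b_{t-1}}$. Its mean squared error over $S$ is therefore at least $c^2/4$ unless $b_t\in\{0,b_1,\dots,b_{t-1}\}$. That event has probability at most $n2^{-k}$. ∎
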